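\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ISIR}{\widehat{\Theta}^{\rm I-SIR}}

\begin{document}
\title{A Central Limit Theorem for Independent Resampling, Uniformly in the Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent resampling selects each of $M$ particles from its own pool of $N$ candidates.
Lamberti, Petetin, Desbouvries and Septier proved that, in a fixed static model and for $M=O(N)$,
the resulting estimate obeys the same central limit theorem (CLT) as exact sampling.
However the scheme was designed for informative measurements, where the weights are degenerate and a fixed-model result gives no information.
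In this paper we prove a Berry--Esseen bound whose constant does not depend on the noise level.
We compute the leading term of the bias for every balance between noise level and pool size,
and we deduce a necessary and sufficient condition for the CLT.
In a smooth model with a $d$-dimensional observation, and unless an explicit coefficient vanishes,
the CLT holds uniformly in the noise if and only if $M=o(N^{\min(2,4/d)})$.
So the choice $M=N$ is uniformly valid exactly when $d\le3$,
whereas classical resampling with the same budget is not even uniformly consistent.
We next treat the dynamic case.
In the same range, and again uniformly in the noise,
the independent resampling particle filter with the bootstrap proposal satisfies the CLT of the fully adapted filter.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $\{X_k\in\mathbb{R}^m\}_{k\ge0}$ be a Markov chain, observed through
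\begin{equation}\label{HMC}
Y_k=h_k(X_k)+\eps\,\xi_k\in\mathbb{R}^d ,
\end{equation}
where the $\xi_k$ are independent noises and $\eps\in(0,1]$ is the noise level.
We wish to compute the mean of a function $f$ under the law of $X_k$ given $y_0,\dots,y_k$.
Particle filters (PF) \cite{gordon} do so by repeating Rubin's Sampling Importance Resampling (SIR) mechanism \cite{rubin}:
candidates are drawn from a proposal $q$, weighted by a function $w$, and resampled.
When $\eps$ is small and $q$ ignores the new observation, Importance Sampling (IS) needs of the order of $\eps^{-d}$ candidates
(see \cite{agapiou,chatterjee} for general results of this kind).
With fewer of them, almost all the resampled particles are copies of one point.

As a remedy, Lamberti, Petetin, Desbouvries and Septier \cite{lamberti} proposed independent resampling (I-SIR),
in which each of the $M$ final particles is selected from a fresh pool of $N$ candidates.
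Their main result \cite[Theorem 1]{lamberti} concerns a fixed static target $p\propto wq$.
If $M\to\infty$ and $N/M\to\alpha>0$, the average $\ISIR$ of $f$ over the final particles satisfies
\begin{equation}\label{CLT-old}
\sqrt M\,(\ISIR-\Theta)\overset{\mathcal D}{\to}\mathcal N(0,\var_p(f)),\qquad \Theta=\textstyle\int f\,\dd p .
\end{equation}
As they point out, classical SIR with $NM$ candidates has the same limit.
So \eqref{CLT-old} does not explain the advantage of I-SIR in their simulations with sharp likelihoods.

Other results do not explain it either.
The sequel \cite{semi} compares one-step conditional variances.
The bias of I-SIR is that of IS with $N$ samples.
For a fixed model it is of order $1/N$ \cite{skare,agapiou,djkw}, which extends \eqref{CLT-old} to $M=o(N^2)$.
However the constant in the general bound of \cite{agapiou} is of order $\eps^{-d}$,
so that bound gives \eqref{CLT-old} only if $M=o((N\eps^d)^2)$.
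The low temperature analysis of IS in \cite{dragomir} also requires, in our notation, $N\eps^d$ to be large.
Nested PF \cite{naesseth} approach the variance of the Fully Adapted Auxiliary PF (FA-APF) \cite{pitt}, but for a fixed model.
The filters of \cite{zhumekenov} are robust to small noise, but they rely on a linear observation equation and on proposals tailored to it.
At the other extreme $\eps=0$, I-SIR formally becomes an average of nearest neighbor rules over subsamples.
Such averages have a bias of order $N^{-2/d}$ and attain minimax rates \cite{biau,ryu,demirkaya}.

Our aim is to establish \eqref{CLT-old} over the whole range of noise levels, with no change in the algorithm.
We start from an exact representation of the law of a resampled particle as a one-parameter mixture.
It yields our main result, Theorem \ref{th-static}, which consists of a Berry--Esseen bound uniform in $\eps$,
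the leading term of the bias, and the exact set of regimes $(M,N,\eps)$ in which the CLT holds.
We next prove a uniform CLT for the PF of \cite{lamberti} (Theorem \ref{th-dynamic}).
To our knowledge no CLT was available for that filter, even for fixed $\eps$.

Section \ref{sec-static} deals with the static case and Section \ref{sec-dynamic} with the sequential one.
In Section \ref{sec-examples} we check our assumptions on standard models, and we then conclude.
The propositions and theorems are proved in the Appendix.
We write $\eta(\varphi)=\int\varphi\,\dd\eta$.
The letters $c,C$ denote positive constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\section{Independent resampling with an informative likelihood}\label{sec-static}

We first describe the law of a resampled particle (see Section \ref{sub-mixture}).
We next let the likelihood become sharp (see Section \ref{sub-uniform}),
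and we compare the outcome with classical SIR (see Section \ref{sub-compare}).

\subsection{The independent SIR mechanism}\label{sub-mixture}

Let $q$ be a probability on a measurable space, let $w>0$ with $q(w)<\infty$, and let $p=wq/q(w)$ and $\Theta=p(f)$.
Draw $N\ge2$ independent candidates from $q$ and select one of them with probability proportional to $w$.
As in \cite{lamberti}, $\tilde q_N$ denotes the law of the selected point, and
\[
\ISIR=\frac1M\sum_{i=1}^Mf(X^i),\qquad X^i\overset{\rm i.i.d.}{\sim}\tilde q_N .
\]
For $t>0$ let
\begin{equation}\label{def-pt}
a(t)=q(1-e^{-tw}),\qquad p^t=\frac{1-e^{-tw}}{a(t)}\,q .
\end{equation}
The function $a$ is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$.

\begin{proposition}\label{prop-mixture}
Let $U_N$ have the ${\rm Beta}(2,N-1)$ distribution and let $T_N=a^{-1}(U_N)$. Then $\tilde q_N=\E(p^{T_N})$.
\end{proposition}

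This identity rests on the classical view of resampling as a race between exponential clocks (see e.g. \cite{maddison}),
in which $T_N$ is the second arrival time.
A related conditioning is used in \cite{shin} for another selection rule.
For a fixed model we obtain the following extension of \eqref{CLT-old}.

\begin{proposition}\label{prop-fixed}
Let $q(w)=1$. Assume that $p(f^2)$ and $p(w|f-\Theta|)$ are finite, and that $\tilde q_{N_0}(f^2)<\infty$ for some $N_0\ge2$.
If $M,N\to\infty$ and $\sqrt M/N\to\ell<\infty$, then
\[
\sqrt M\,(\ISIR-\Theta)\overset{\mathcal D}{\to}\mathcal N\big(-\ell\,p(w(f-\Theta)),\ \var_p(f)\big).
\]
\end{proposition}

The assumption on $\tilde q_{N_0}$ is also made in \cite{lamberti}.
By the Cauchy--Schwarz inequality, $p(w|f-\Theta|)<\infty$ under the usual conditions for the CLT of IS,
namely that $q(w^2)$ and $q(w^2(f-\Theta)^2)$ are finite.
So Proposition \ref{prop-fixed} contains \eqref{CLT-old}.
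We regard it as essentially known, since the underlying bias expansion is \cite[Theorem 2.1]{djkw} under different moment conditions.
Our contribution begins when the model is allowed to vary with $N$.

\subsection{Statistical properties at all noise levels}\label{sub-uniform}

\subsubsection{Assumptions}
Let $R\ge0$ be a measurable function, which measures the misfit between a state and the observation, and let
\[
w=K(R/\eps),\qquad 0<\eps\le1 .
\]
We now write $p_\eps$ and $\Theta_\eps$ for the target and its moment. Let
\[
F(r)=q(R\le r),\qquad q_r=q(\,\cdot\mid R\le r).
\]
In \eqref{HMC} with Gaussian noise, $q$ is the prior, $R(x)=|h(x)-y|$ and $K(r)=e^{-r^2/2}$.
We fix constants $D,\gamma>0$ and $L\ge1$.
A $q$-integrable function $\varphi$ is called \emph{regular} if, for some number $\varphi_0$,
\begin{equation}\label{regular}
|q_r(\varphi)-\varphi_0|\le L\,F(r)^\gamma\quad\text{for all }r>0 .
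\end{equation}
\begin{itemize}
\item[(A1)] $F(\lambda r)\le L\lambda^DF(r)$ for all $r>0$ and $\lambda\ge1$. In particular $F(r)>0$ for $r>0$.
\item[(A2)] $K:[0,\infty)\to(0,1]$ is continuous and strictly decreasing, with $K(0)=1$.
For some $r_1\ge1$ and $\nu>D(1+\gamma)$, $r^\nu K(r)$ is nonincreasing on $[r_1,\infty)$.
\item[(A3)] $f$ and $f^2$ are regular, and $q_r(|f|^3)\le L$ and $\var_{q_r}(f)\ge1/L$ for all $r>0$.
\end{itemize}
None of these assumptions involves $\eps$.
The Gaussian kernel satisfies (A2) for every $\nu$.
Smooth models satisfy (A1) and (A3) with $D=d$ and $\gamma=2/d$ (see Section \ref{ex-static}).
The relevant rate is
\begin{equation}\label{def-delta}
\delta_{N,\eps}=\frac1N\max\Big(F(\eps),\frac1N\Big)^{\gamma-1}\ \le\ N^{-\min(1,\gamma)} .
\end{equation}

\begin{proposition}\label{prop-bias}
Assume (A1) and (A2). There is a constant $C$, which depends only on $(D,\gamma,L,K)$,
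such that for all regular $\varphi$, all $N\ge2$ and all $\eps\in(0,1]$,
\[
|p_\eps(\varphi)-\varphi_0|\le CF(\eps)^\gamma,\qquad |\tilde q_N(\varphi)-p_\eps(\varphi)|\le C\delta_{N,\eps}.
\]
\end{proposition}

For the converse part of our theorem we use one more assumption.
\begin{itemize}
\item[(A4)] As $r\to0$, $F(r)/r^d\to c_*$ and $(q_r(f)-f_0)/F(r)^\gamma\to\kappa$, for some $d>0$, $c_*>0$ and $\kappa\in\mathbb R$.
\end{itemize}
Then $d\le D$. Let $s=\gamma d$. For $\theta\in\{d,d+s\}$ let
\[
I_\theta=\theta\int_0^\infty r^{\theta-1}K(r)\,\dd r,\qquad J_\theta(t)=\theta\int_0^\infty r^{\theta-1}(1-e^{-tK(r)})\,\dd r .
\]
Since $J_d$ is an increasing bijection of $(0,\infty)$, we can define $\chi$ and $\Psi$ on $(0,\infty)$ by
\begin{equation}\label{def-psi}
\chi(J_d(t))=\frac{J_{d+s}(t)}{J_d(t)}-\frac{I_{d+s}}{I_d},\qquad
\Psi(\lambda)=\int_0^\infty\chi(u/\lambda)\,ue^{-u}\,\dd u .
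\end{equation}
These functions depend only on $K$, $d$ and $\gamma$.

\subsubsection{The uniform CLT}
Let $b_{N,\eps}=\tilde q_N(f)-\Theta_\eps$ and $\sigma^2_\eps=\var_{p_\eps}(f)$.
Let $\Phi$ be the standard normal distribution function, and let
\[
\Phi_{M,N,\eps}(x)=\Pr\big(\sqrt M(\ISIR-\Theta_\eps)\le\sigma_\eps x\big),\qquad
\Delta_{M,N,\eps}=\sup_x|\Phi_{M,N,\eps}(x)-\Phi(x)| .
\]

\begin{theorem}\label{th-static}
Assume (A1)--(A3).
\begin{enumerate}
\item For all $M\ge1$, $N\ge2$ and $\eps\in(0,1]$, with $C$ depending only on $(D,\gamma,L,K)$,
\begin{align}
\sup_x\big|\Phi_{M,N,\eps}(x)-\Phi(x-\sqrt M\,b_{N,\eps}/\sigma_\eps)\big|&\le C\big(M^{-1/2}+\delta_{N,\eps}\big),\label{BE1}\\
\Delta_{M,N,\eps}&\le C\big(M^{-1/2}+\sqrt M\,\delta_{N,\eps}\big).\label{BE2}
\end{align}
\item Assume also (A4). Then $F(\eps)^\gamma\Psi(NF(\eps))\asymp\delta_{N,\eps}$.
As $N\to\infty$ and $\eps\to0$, with no relation between them,
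\begin{equation}\label{bias-exact}
b_{N,\eps}=\kappa\,F(\eps)^\gamma\,\Psi\big(NF(\eps)\big)+o(\delta_{N,\eps}).
\end{equation}
\item Assume (A4) with $\kappa\ne0$, and let $M,N\to\infty$.
For any sequence $\eps\to0$, we have $\Delta_{M,N,\eps}\to0$ if and only if $M\delta_{N,\eps}^2\to0$. Moreover
\begin{equation}\label{iff}
\sup_{0<\eps\le1}\Delta_{M,N,\eps}\to0\quad\Longleftrightarrow\quad M=o\big(N^{2\min(1,\gamma)}\big).
\end{equation}
\end{enumerate}
\end{theorem}

Three comments are in order.
First, $NF(\eps)$ is the mean number of candidates in a pool which fit the observation to within the noise level.
It may tend to $0$ arbitrarily fast, and \eqref{BE2} still applies.
Since $C$ depends only on the constants in the assumptions,
$q$, $R$ and $f$ may also vary with $(M,N,\eps)$ in the first part of the theorem.

Second, the profile $\Psi$ connects two known regimes.
For large $NF(\eps)$ the bias has the $1/N$ behavior of IS, and for small $NF(\eps)$ it has the $N^{-\gamma}$ behavior of a nearest neighbor rule.
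Together, \eqref{BE1} and \eqref{bias-exact} also give the shifted Gaussian limit on the boundary $M\delta_{N,\eps}^2\asymp1$.

Third, let $\gamma=2/d$ and let $M=N$, as in the filter of \cite{lamberti}.
For $d\le2$ we get $\sup_\eps\Delta_{N,N,\eps}=O(N^{-1/2})$, which is the Berry--Esseen rate of exact sampling from $p_\eps$.
For $d=3$ we get $O(N^{-1/6})$.
For $d\ge4$ and $\kappa\neq0$ the CLT is not uniform, and it is restored exactly when the pool size satisfies $N/M^{d/4}\to\infty$.

\subsection{Comparison with the dependent SIR mechanism}\label{sub-compare}

Let $\widehat\Theta^{\rm IS}_n$ be the self-normalized IS estimate based on $n$ candidates,
and let $\widehat\Theta^{\rm SIR}_n$ be the average of $f$ over any number of particles resampled multinomially from them.
The budget of I-SIR corresponds to $n=NM$.

\begin{proposition}\label{prop-sir}
Assume (A1), (A2), $q(f^2)<\infty$ and $\var_q(f\mid R)\ge1/L$ a.s. Then for all $n\ge2$ and $\eps\in(0,1]$,
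\[
\E(\widehat\Theta^{\rm SIR}_n-\Theta_\eps)^2\ \ge\ \E(\widehat\Theta^{\rm IS}_n-\Theta_\eps)^2\ \ge\ \frac c{1+nF(\eps)} .
\]
\end{proposition}

By contrast, under (A1)--(A3) the mean square error of I-SIR is at most $C(M^{-1}+\delta_{N,\eps}^2)$.
For instance, let $M=N$, $\gamma=2/d$ with $d\le3$, and $F(\eps)\le N^{-2}$.
The error of I-SIR is then $O(1/N)$, while that of classical SIR with $N^2$ candidates does not tend to $0$.

\begin{remark}\label{rem-minimax}
For $\gamma\le1$, the exponent in \eqref{iff} cannot be improved by any estimate which accesses $q$ only through $n=NM$ independent draws.
This is the classical two-point argument of nonparametric regression \cite{stone}.
Let $X=(X',X'')$, with $X'$ uniform on $(0,1)$ and $X''\in\{-1,1\}$. Let $R=(X')^{1/D}$, $f=X''$ and
\[
\E(X''\mid X')=\pm\tfrac12\tau^\gamma\ind_{X'\le\tau},\qquad \tau=n^{-1/(1+2\gamma)} .
\]
Both models satisfy (A1) and (A3) with $L=2$, and $\Theta_\eps\to\pm\tau^\gamma/2$ as $\eps\to0$.
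The Kullback--Leibler divergence between the two laws of the $n$ draws is at most $\frac34n\tau^{1+2\gamma}=\frac34$.
By Pinsker's inequality their total variation distance is less than $2/3$.
So for small $\eps$, in one of the two models, any estimate errs by at least $\tau^\gamma/4$ with probability at least $1/6$.
Finally $\sqrt M\tau^\gamma=(M/N^{2\gamma})^{1/(2+4\gamma)}$.
Thus no such estimate is uniformly $\sqrt M$-consistent over this class of models if $M/N^{2\gamma}\to\infty$.
\end{remark}

\subsection{Summary}

For a fixed model, dependent and independent resampling with the same budget are asymptotically equivalent.
They are no longer equivalent when the noise may be small.
Dependent resampling needs $NF(\eps)$ to stay away from $0$ in order to reach a mean square error of order $1/M$.
Independent resampling satisfies the CLT of exact sampling at every noise level as soon as $M=o(N^{2\min(1,\gamma)})$.

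\section{Independent resampling based PF with informative measurements}\label{sec-dynamic}

We now turn to the filtering problem. Two points need attention.
The proposal is random, since it is built from the previous particles,
and in the filter of \cite{lamberti} the candidates of a pool are not identically distributed.

\subsection{The algorithm}

Let $Q_k$ be the transition kernel of the hidden chain, where $Q_0(x,\cdot)$ is the initial law for all $x$.
The observations are fixed, and the likelihood at time $k$ is proportional to $w_k=K(R_k/\eps)$.
The filtering distributions satisfy
\[
\pi^\eps_k(\varphi)=\frac{\pi_{k-1}^\eps(P_k^\eps\varphi)}{\pi^\eps_{k-1}(P_k^\eps1)},\qquad
P_k^\eps\varphi=\eps^{-d}Q_k(w_k\varphi),
\]
where $\pi^\eps_{-1}$ is the point mass at $0$.
Let $X_{-1}^j=0$ for all $j$, and let $\eta_k$ be the empirical measure of the particles $\{X_k^i\}_{i=1}^M$.
At time $k$ we draw $M$ independent pools of $N$ independent candidates,
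and $X_k^i$ is selected from the $i$-th pool with probability proportional to $w_k$.
We consider two versions.
\begin{itemize}
\item[(a)] $N=M$, and the $j$-th candidate of each pool has law $Q_k(X_{k-1}^j,\cdot)$.
This is the filter of \cite[Algorithm 3]{lamberti}, as restated in \cite[Algorithm 2]{semi}, with the bootstrap proposal.
\item[(b)] $N$ is arbitrary, and every candidate has law $\eta_{k-1}Q_k$.
\end{itemize}
The next result reduces the first version to the second one.

\begin{proposition}\label{prop-strat}
In the setting of Section \ref{sub-uniform}, with $K$ as in (A2), let $q=N^{-1}\sum_{j=1}^Nq^j$,
where the probabilities $q^j$ satisfy $q^j(R\le r)\le\Lambda F(r)$ for all $r>0$.
Let $\hat q$ be the law of the point selected among $N$ independent candidates with laws $q^1,\dots,q^N$.
Then $|\hat q(\varphi)-\tilde q_N(\varphi)|\le20\Lambda\|\varphi\|_\infty/N$ for all bounded $\varphi$.
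\end{proposition}

\subsection{The uniform CLT}

Let $C_b^2$ be the space of $C^2$ functions on $\mathbb R^m$ which are bounded together with their derivatives of order at most $2$,
with its usual norm $\|\cdot\|$. For $r>0$ let $B_k^r\varphi=r^{-d}Q_k(\varphi\ind_{R_k\le r})$.
We assume that $K$ satisfies (A2) with $D=d$ and $\gamma=2/d$.
We also assume that for each $k$ there are a constant $C_k$ and a linear map $B_k^0$ such that,
for all $\varphi\in C_b^2$ and $r,\eps\in(0,1]$:
\begin{itemize}
\item[(B1)] $\|B_k^r\varphi-B_k^0\varphi\|_\infty\le C_kr^2\|\varphi\|$;
\item[(B2)] $P_k^\eps\varphi\in C_b^2$ and $\|P_k^\eps\varphi\|\le C_k\|\varphi\|$;
\item[(B3)] $B_k^01\in C_b^2$ and $\inf_{0<\eps\le1}\pi^\eps_{k-1}(B_k^01)>0$.
\end{itemize}
These conditions are checked in Section \ref{ex-dynamic}. Let $V^\eps_{-1}=0$ and
\begin{equation}\label{def-V}
V_k^\eps(\varphi)=\var_{\pi_k^\eps}(\varphi)+
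V_{k-1}^\eps\left(\frac{P_k^\eps(\varphi-\pi_k^\eps(\varphi))}{\pi_{k-1}^\eps(P_k^\eps1)}\right).
\end{equation}
This is the asymptotic variance of the FA-APF \cite{pitt,johansen},
in which the new particles are drawn independently from $\eta_{k-1}(P_k^\eps\,\cdot)/\eta_{k-1}(P_k^\eps1)$.

\begin{theorem}\label{th-dynamic}
Under these assumptions, let $M\to\infty$.
Consider version (a) with $d\le3$, or version (b) with any $d$ and $M=o(N^{\min(2,4/d)})$.
Then for all $k\ge0$, $f\in C_b^2$ and $u\in\mathbb R$, we have $\sup_\eps V_k^\eps(f)<\infty$ and
\[
\sup_{0<\eps\le1}\Big|\E\exp\big({\rm i}u\sqrt M(\eta_k(f)-\pi_k^\eps(f))\big)-\exp\big(-u^2V_k^\eps(f)/2\big)\Big|\to0 .
\]
\end{theorem}

In particular, $\sqrt M(\eta_k(f)-\pi_k^\eps(f))\overset{\mathcal D}{\to}\mathcal N(0,V)$
along every sequence of noise levels such that $V_k^\eps(f)\to V$, however fast $\eps$ tends to $0$.
The filter only simulates the hidden chain and evaluates the likelihood.
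Yet it has the limit of the FA-APF, which needs the predictive likelihood and the optimal proposal.
The conditions on $d$, $M$ and $N$ cannot be relaxed.
Indeed at time $k=0$ both versions reduce to the static mechanism, to which \eqref{iff} applies (an example is given below).

\section{Examples}\label{sec-examples}

\subsection{Smooth static models}\label{ex-static}

Let $X\sim q$, $Z=h(X)-y\in\mathbb R^d$ and $R=|Z|$.
For $\varphi\in\{1,f,f^2\}$, assume that the measure $S\mapsto q(\varphi\ind_{Z\in S})$ has a $C^2$ density $g_\varphi$ near $0$.
Assume that $g_1(0)>0$ and $g_{f^2}(0)g_1(0)>g_f(0)^2$, that $q(|f|^3)<\infty$, and that $\E(|f|^3\mid Z)$ is bounded near $Z=0$.
Let $c_d$ be the volume of the unit ball.
As in \cite{barber}, Taylor's formula and the symmetry of the ball give
\begin{equation}\label{taylor}
q(\varphi\ind_{R\le r})=c_dr^d\Big(g_\varphi(0)+\frac{r^2}{2d+4}\nabla^2g_\varphi(0)+o(r^2)\Big),
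\end{equation}
where $\nabla^2$ is the Laplacian. Hence $F(r)\asymp\min(r,1)^d$, and (A1) holds with $D=d$.
The inequalities in (A3) hold with $\gamma=2/d$ and $\varphi_0=g_\varphi(0)/g_1(0)$ for $r$ at most some small $r_0$.
For $r\ge r_0$ they follow from $F(r_0)q_{r_0}\le q_r\le q/F(r_0)$.
Finally (A4) holds with $c_*=c_dg_1(0)$ and
\[
\kappa=\frac{\nabla^2(g_f-f_0g_1)(0)}{(2d+4)\,g_1(0)\,c_*^{2/d}} .
\]
Assumption (A2) covers Gaussian noise, and Student noise with more than two degrees of freedom.

For instance, let $X=(X',X'')$ with $X'\sim\mathcal N(0,{\rm I}_d)$ and $X''\mid X'\sim\mathcal N(X'_1,1)$, and let $h(X)=X'$.
For $f=X''$ the numerator of $\kappa$ is $-2y_1g_1(0)$.
So if $y_1\ne0$, the threshold \eqref{iff} is exact for the posterior mean in a linear Gaussian model, and Proposition \ref{prop-sir} applies too.
For $f=\cos X''\in C_b^2$ and $y=0$ the numerator is $-e^{-1/2}g_1(0)\neq0$.
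This model falls under Proposition \ref{prop-model} below, which shows that Theorem \ref{th-dynamic} is sharp.

\subsection{Tracking models}\label{ex-dynamic}

Write the state as $x=(z,v)\in\mathbb R^d\times\mathbb R^{m-d}$, where $z$ is the part seen by the sensor.

\begin{proposition}\label{prop-model}
Let $Q_k(x,\cdot)=\mathcal N(A_k(x),\Sigma_k)$, where $\Sigma_k$ is nonsingular,
$A_k$ is $C^2$ with bounded first and second derivatives, and $A_0$ is constant.
Let $R_k(x)=|h_k(z)-y_k|$ and $K(r)=e^{-r^2/2}$.
Assume that for each $k$ there is $r_0\in(0,1]$ such that $\{z:|h_k(z)-y_k|<2r_0\}$ is a nonempty finite disjoint union of open sets,
each of which is mapped by $h_k$ onto the ball $\{y:|y-y_k|<2r_0\}$ as a $C^3$ diffeomorphism.
Then (B1)--(B3) hold.
\end{proposition}

The range-bearing model of \cite[Section IV-C]{lamberti}, with a nondegenerate Gaussian initial law, is of this form with $d=2$,
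provided the observed ranges are positive and the observed bearings lie in $(-\pi/2,\pi/2)$.
The two settings simulated there correspond to $\eps=1$ and $\eps=1/5$.
Theorem \ref{th-dynamic} thus agrees with the reported robustness of the unweighted I-SIR estimate.

\section{Conclusion}

The CLT for independent resampling was known for a fixed static model.
We have shown that it holds uniformly in the observation noise, with an explicit rate, and we have found the exact range of validity.
In smooth models this range is $M=o(N^{\min(2,4/d)})$.
It is set by the dimension of the observation, whatever the dimension of the state.
In the same range the independent resampling PF has the limit law of the FA-APF.
Our uniform results concern the unweighted estimate with the bootstrap proposal.
In the dynamic case they are restricted to a finite horizon and to bounded smooth functions.
The reweighted estimate of \cite{lamberti} and uniformity in time remain open.

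\appendix

\section*{Proof of Proposition \ref{prop-mixture}}

Let $\varphi\ge0$. We apply $1/S=\int_0^\infty e^{-tS}\dd t$ to the sum $S$ of the weights. By independence,
\begin{equation}\label{laplace}
\tilde q_N(\varphi)=N\int_0^\infty q(\varphi we^{-tw})\,(1-a(t))^{N-1}\dd t .
\end{equation}
Now $(1-a(t))^{N-1}=\int_t^\infty(N-1)(1-a(u))^{N-2}\dd a(u)$ and $\int_0^uq(\varphi we^{-tw})\dd t=a(u)p^u(\varphi)$.
By Tonelli's theorem,
\[
\tilde q_N(\varphi)=\int_0^\infty p^u(\varphi)\,N(N-1)\,a(u)(1-a(u))^{N-2}\dd a(u)=\E(p^{T_N}(\varphi)).
\]

\section*{Proof of Proposition \ref{prop-fixed}}

Let $|\varphi|\le1+f^2$. By dominated convergence, $a(t)/t\to1$ and $p^t(\varphi)\to p(\varphi)$ as $t\to0$.
For $u_0\in(0,1)$ and $N\geq N_0$, the density of $U_N$ on $[u_0,1)$ is at most $N^2(1-u_0)^{N-N_0}$ times that of $U_{N_0}$. So
\begin{equation}\label{expo}
\E\big(p^{T_N}(1+f^2)\ind_{U_N\ge u_0}\big)\le N^2(1-u_0)^{N-N_0}\tilde q_{N_0}(1+f^2)=o(1/N),
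\end{equation}
and thus $\tilde q_N(\varphi)\to p(\varphi)$.
Taking for $\varphi$ the functions $f$, $f^2$ and $f^2\ind_{|f|>C}$, we obtain the convergence of the variance and Lindeberg's condition.
Hence $\sqrt M(\ISIR-\tilde q_N(f))\overset{\mathcal D}{\to}\mathcal N(0,\var_p(f))$.

Next $q(w(f-\Theta))=0$ and $|1-e^{-x}-x|\le x^2/2$ for $x\geq0$. By dominated convergence, as $t\to0$,
\[
p^t(f)-\Theta=\frac{q\big((f-\Theta)(1-e^{-tw}-tw)\big)}{a(t)}=-\frac{a(t)}2\,p(w(f-\Theta))+o(a(t)).
\]
Since $\E(U_N)=2/(N+1)$, this and \eqref{expo} give $N(\tilde q_N(f)-\Theta)\to-p(w(f-\Theta))$, whence the result.

\section*{Proof of Proposition \ref{prop-bias}}

Let $\mu$ be the probability on $(0,\infty)$ such that $\mu([r,\infty))=K(r)$.
Let $\mu_t(\dd r)=te^{-tK(r)}\mu(\dd r)$, so that $\mu_t([r,\infty))=1-e^{-tK(r)}$.
Then $w=\int\ind_{R\le\eps r}\,\mu(\dd r)$ and $1-e^{-tw}=\int\ind_{R\le\eps r}\,\mu_t(\dd r)$. Therefore
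\begin{equation}\label{layers}
a(t)=\int F(\eps r)\mu_t(\dd r),\qquad p^t=\frac1{a(t)}\int q_{\eps r}\,F(\eps r)\mu_t(\dd r),
\end{equation}
and the same formulas with $\mu$ in place of $\mu_t$ give $q(w)$ and $p_\eps$.

Let $H(r)=F(r)(q_r(\varphi)-\varphi_0)$ and $D'=D(1+\gamma)<\nu$. By (A1) and \eqref{regular}, for all $v,x>0$,
\begin{equation}\label{domination}
\frac{F(vx)}{F(v)}+\frac{|H(vx)|}{F(v)^{1+\gamma}}\le C\max(1,x)^{D'} .
\end{equation}
The measure $\mu$ has a finite moment of order $D'$, and $\mu([1,\infty))=K(1)>0$. So
\begin{equation}\label{base}
\int F(\eps r)\mu(\dd r)\asymp F(\eps),\qquad\int|H(\eps r)|\mu(\dd r)\le CF(\eps)^{1+\gamma},
\end{equation}
which proves the first bound.

For the second one, let $\omega(x)=x$ for $x\le1$ and $\omega(x)=x^\gamma$ for $x\ge1$. We show that for all $t>0$,
\begin{equation}\label{key}
|p^t(\varphi)-p_\eps(\varphi)|\le CF(\eps)^\gamma\,\omega\big(a(t)/F(\eps)\big).
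\end{equation}

\subsection*{The case $t\le1$}
From \eqref{layers},
\begin{equation}\label{double}
p^t(\varphi)-p_\eps(\varphi)=
\frac{\iint H(\eps r)F(\eps r')\big(e^{-tK(r)}-e^{-tK(r')}\big)\mu(\dd r)\mu(\dd r')}
{\int F(\eps r)e^{-tK(r)}\mu(\dd r)\ \int F(\eps r)\mu(\dd r)} .
\end{equation}
We have $e^{-1}\le e^{-tK}\le1$ and $|e^{-tK(r)}-e^{-tK(r')}|\le t$.
By \eqref{base}, the modulus of \eqref{double} is at most $CtF(\eps)^\gamma$, and $a(t)\asymp tF(\eps)$. This gives \eqref{key}.

\subsection*{The case $t\ge1$}
Let $\rho=\rho(t)=\max(r_1,K^{-1}(1/t))$, so that $\rho\geq1$ and $K(r_1)\le tK(\rho)\le1$.
Let $\bar\mu_t$ be the image of $\mu_t$ under $r\mapsto r/\rho$. Its mass is at most $1$, and by (A2)
\begin{equation}\label{tails}
\bar\mu_t([1,\infty))\ge1-e^{-K(r_1)},\qquad \bar\mu_t([x,\infty))\le tK(\rho x)\le x^{-\nu}\quad(x\ge1).
\end{equation}
From \eqref{tails} and \eqref{domination} with $v=\eps\rho$,
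\begin{equation}\label{large}
a(t)\ge cF(\eps\rho)\ge cF(\eps),\qquad\int|H(\eps r)|\mu_t(\dd r)\le CF(\eps\rho)^{1+\gamma}.
\end{equation}
Hence $|p^t(\varphi)-\varphi_0|\le Ca(t)^\gamma$, and also $|p_\eps(\varphi)-\varphi_0|\le CF(\eps)^\gamma\le Ca(t)^\gamma$.
Since $a(t)/F(\eps)\ge c$, this gives \eqref{key}.

\subsection*{Averaging over $t$}
The function $\log\omega$ is piecewise linear in $\log x$, with slopes $1$ and $\gamma$. So
\begin{equation}\label{submult}
\omega(xy)\le\omega(x)(y+y^\gamma)\quad\text{for all }x,y>0 .
\end{equation}
Moreover $\delta_{N,\eps}=F(\eps)^\gamma\omega(1/(NF(\eps)))$. Thus \eqref{key} yields
\begin{equation}\label{envelope}
|p^{T_N}(\varphi)-p_\eps(\varphi)|\le C\delta_{N,\eps}\big(NU_N+(NU_N)^\gamma\big).
\end{equation}
Since $\E((NU_N)^j)\le(j+1)!$ for every integer $j\geq1$, Proposition \ref{prop-mixture} completes the proof.

\section*{Proof of Theorem \ref{th-static}}

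We keep the notation of the previous proof, with $\varphi=f$ in the definition of $H$.

\subsection*{The Berry--Esseen bounds}
By \eqref{layers} and Proposition \ref{prop-mixture}, both $p_\eps$ and $\tilde q_N$ are mixtures of the $q_r$.
By (A3), under either law $f$ has variance at least $1/L$ and third absolute moment at most $L$.
Let $\tilde\sigma^2=\var_{\tilde q_N}(f)$.
The Berry--Esseen theorem \cite[Section XVI.5]{feller} bounds the Kolmogorov distance for a standardized sum of $M$ i.i.d. variables
by $3M^{-1/2}$ times their standardized third absolute moment. So
\[
\sup_x\big|\Pr\big(\sqrt M(\ISIR-\tilde q_N(f))\le x\big)-\Phi(x/\tilde\sigma)\big|\le CM^{-1/2}.
\]
Proposition \ref{prop-bias}, applied to $f$ and $f^2$, gives $|b_{N,\eps}|\le C\delta_{N,\eps}$ and $|\tilde\sigma-\sigma_\eps|\le C\delta_{N,\eps}$.
Since $\sup_x|\Phi(x/\tilde\sigma)-\Phi(x/\sigma_\eps)|\le C|\tilde\sigma-\sigma_\eps|$, we obtain \eqref{BE1}, and then \eqref{BE2}.

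\subsection*{Properties of $\chi$ and $\Psi$}
Note that $I_\theta=\int r^\theta\mu(\dd r)$ and $J_\theta(t)=\int r^\theta\mu_t(\dd r)$, with $\theta\le D'$.
So $\chi(J_d(t))$ is the right side of \eqref{double} with $F(\eps r)$ and $H(\eps r)$ replaced by $r^d$ and $r^{d+s}$.
After symmetrization its numerator reads
\[
\frac12\iint(rr')^d\,(r^s-r'^s)\big(e^{-tK(r)}-e^{-tK(r')}\big)\mu(\dd r)\mu(\dd r') .
\]
This is positive, because $K$ is strictly decreasing and $\mu$ has no atom.
Divided by $t$, it has a finite positive limit as $t\to0$. Also $J_d(t)\asymp t$ for $t\le1$.
For $t\ge1$, \eqref{tails} gives $J_\theta(t)\asymp\rho^\theta$, and $\rho\to\infty$ as $t\to\infty$.
Hence $\chi(x)\asymp x$ near $0$ and $\chi(x)\asymp x^\gamma$ near infinity.
Since $\chi$ is positive and continuous, $\chi\asymp\omega$ on $(0,\infty)$.
By \eqref{submult} and the monotonicity of $\omega$, it follows that $\Psi(\lambda)\asymp\omega(1/\lambda)$.
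This is the first claim of part 2).

Let $g(x)=x\chi(x)$. Then $g'(J_d(t))=J'_{d+s}(t)/J'_d(t)-I_{d+s}/I_d$.
The first term is $1+\gamma$ times the mean of $r^s$ under the density proportional to $r^{d-1}K(r)e^{-tK(r)}$.
It is nondecreasing in $t$, since for $t'>t$ the likelihood ratio $e^{-(t'-t)K(r)}$ increases with $r$.
So $g$ is convex. It is positive and tends to $0$ at $0$, whence $0\le xg'(x)\le g(2x)\le Cg(x)$.
Thus $\log\chi$ is a Lipschitz function of $\log x$. In particular
\begin{equation}\label{stable}
x'/x\to1\quad\Longrightarrow\quad\chi(x')/\chi(x)\to1,
\end{equation}
whatever the behavior of $x$.

\subsection*{Expansion of $p^t(f)$}
Consider any sequence of pairs $(\eps,t)$ such that $\eps\to0$ and $a(t)\to0$. We claim that
\begin{equation}\label{claim}
\frac{a(t)}{F(\eps)J_d(t)}\to1,\qquad
p^t(f)-\Theta_\eps=F(\eps)^\gamma\big\{\kappa\chi(J_d(t))+o\big(\omega(J_d(t))\big)\big\}.
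\end{equation}
By (A4), as $v\to0$,
\begin{equation}\label{scaling}
F(vx)/F(v)\to x^d,\qquad H(vx)/F(v)^{1+\gamma}\to\kappa x^{d+s},
\end{equation}
uniformly for $x$ in bounded subsets of $(0,\infty)$. By \eqref{domination}, these limits also hold in $L^1(\mu)$.
It suffices to treat separately the sequences with $t\le1$ and those with $t\ge1$.

If $t\le1$, we insert \eqref{scaling} with $v=\eps$ into \eqref{layers} and \eqref{double},
and we use again $e^{-1}\le e^{-tK}\le1$ and $|e^{-tK(r)}-e^{-tK(r')}|\le t$. We get
\[
a(t)=F(\eps)\{J_d(t)+o(t)\},\qquad p^t(f)-\Theta_\eps=F(\eps)^\gamma\{\kappa\chi(J_d(t))+o(t)\}.
\]
Since $J_d(t)\asymp\omega(J_d(t))\asymp t$, this is \eqref{claim}.

If $t\ge1$, then $v=\eps\rho\to0$ by \eqref{large}, and $F(v)\sim F(\eps)\rho^d$ by (A4).
By \eqref{tails}, $\max(1,x)^{D'}$ is uniformly integrable with respect to the measures $\bar\mu_t$.
So we can integrate \eqref{scaling} against $\bar\mu_t$, and we get
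\[
a(t)=F(\eps)\{J_d(t)+o(\rho^d)\},\qquad
\int H(\eps r)\mu_t(\dd r)=F(\eps)^{1+\gamma}\{\kappa J_{d+s}(t)+o(\rho^{d+s})\}.
\]
As $J_\theta(t)\asymp\rho^\theta$, it follows that $p^t(f)-f_0=F(\eps)^\gamma\{\kappa J_{d+s}(t)/J_d(t)+o(\rho^s)\}$.
Integrating against $\mu$ instead gives $\Theta_\eps-f_0=F(\eps)^\gamma\{\kappa I_{d+s}/I_d+o(1)\}$.
Since $\omega(J_d(t))\asymp\rho^s\ge1$, \eqref{claim} follows.

\subsection*{Expansion of the bias}
Take any sequence with $N\to\infty$ and $\eps\to0$.
Let $G$ have density $ue^{-u}$, and let $E_1,E_2,\dots$ be standard exponential variables, all independent.
We can take $U_N=G/(G+E_1+\dots+E_{N-1})$, so that $NU_N\to G$ a.s.
Since $a(T_N)=U_N\to0$, \eqref{claim} applies a.s. with $t=T_N$.
It gives $J_d(T_N)\sim G/(NF(\eps))$ and, by \eqref{stable} and \eqref{submult},
\[
\delta_{N,\eps}^{-1}\Big\{p^{T_N}(f)-\Theta_\eps-\kappa F(\eps)^\gamma\chi\Big(\frac G{NF(\eps)}\Big)\Big\}\to0\quad\text{a.s.}
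\]
By \eqref{envelope}, \eqref{submult} and $\chi\asymp\omega$, this sequence is bounded in $L^2$.
So its expectation tends to $0$, which is \eqref{bias-exact}.

\subsection*{Necessary and sufficient conditions}
We have $\sup_x|\Phi(x-z)-\Phi(x)|=2\Phi(|z|/2)-1$, $\sigma_\eps\asymp1$ and $\sup_\eps\delta_{N,\eps}\to0$.
By \eqref{BE1}, along any sequence with $M,N\to\infty$, $\Delta_{M,N,\eps}\to0$ if and only if $\sqrt M\,b_{N,\eps}\to0$.
If $\kappa\ne0$, part 2) provides $\eps_0>0$ and $N_0$ such that $|b_{N,\eps}|\asymp\delta_{N,\eps}$ for all $\eps\le\eps_0$ and $N\ge N_0$.
This proves the first equivalence.

In \eqref{iff}, sufficiency follows from \eqref{BE2} and \eqref{def-delta}.
For necessity we take $\eps=\eps_0$ if $\gamma\ge1$, and any $\eps\le\eps_0$ with $NF(\eps)\le1$ if $\gamma<1$.
In both cases $|b_{N,\eps}|\ge cN^{-\min(1,\gamma)}$ for $N\geq N_0$.

\section*{Proof of Proposition \ref{prop-sir}}

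The first inequality is Jensen's inequality, given the candidates $\tilde X^1,\dots,\tilde X^n$.
Let $\bar w_j$ be their normalized weights.
Conditioning on the values $R(\tilde X^j)$ shows that $\var(\widehat\Theta_n^{\rm IS})\ge L^{-1}\E(\sum_j\bar w_j^2)$.

The function $F(R)^\gamma$ is regular, with $\varphi_0=0$. Let $\beta=\max(F(\eps),1/n)$.
Proposition \ref{prop-bias} gives $\tilde q_n(F(R)^\gamma)\le C\beta^\gamma$.
By Markov's inequality, the set $S=\{F(R)\le C'\beta\}$ satisfies $\tilde q_n(S)\ge1/2$ for a suitable constant $C'$.
Also $q(S)\le C'\beta$, because $F$ is the distribution function of $R$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\Big(\E\sum_j\bar w_j\ind_S(\tilde X^j)\Big)^2\le nq(S)\,\E\Big(\sum_j\bar w_j^2\Big)\le C'(1+nF(\eps))\,\E\Big(\sum_j\bar w_j^2\Big).
\]

\section*{Proof of Proposition \ref{prop-strat}}

Let $a_j(t)=q^j(1-e^{-tw})\in[0,1]$. Then $\sum_ja_j=Na$, and $a_j\le\Lambda a$ by the first formula in \eqref{layers}.
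As in \eqref{laplace},
\[
\hat q(\varphi)=\sum_j\int_0^\infty q^j(\varphi we^{-tw})\prod_{l\ne j}(1-a_l(t))\,\dd t .
\]
For $x\in[0,1]$ we have $0\le1-x\le e^{-x}\le1-x+x^2/2$. Changing one factor at a time, we get
\[
\Big|\prod_{l\ne j}(1-a_l)-e^{a_j-Na}\Big|\le\sum_{l\ne j}\frac{a_l^2}2\,e^{a_j+a_l-Na}\le4\Lambda Na^2e^{-Na}.
\]
Moreover $|e^{a_j-Na}-e^{-Na}|\le2\Lambda ae^{-Na}$ and $\sum_jq^j(we^{-tw})=Na'(t)$. Therefore
\[
\Big|\hat q(\varphi)-N\!\int_0^\infty\! q(\varphi we^{-tw})e^{-Na(t)}\dd t\Big|
\le\|\varphi\|_\infty\Lambda\!\int_0^1\! N(2u+4Nu^2)e^{-Nu}\dd u\le\frac{10\Lambda\|\varphi\|_\infty}N .
\]
The same bound holds for $\tilde q_N$, by taking $q^j=q$ and $\Lambda=1$. Since necessarily $\Lambda\ge1$, the result follows.

\section*{Proof of Theorem \ref{th-dynamic}}

Constants may depend on $k$, but not on $(M,N,\eps)$. We drop the superscript $\eps$.
In both versions $N^{-\min(1,2/d)}=o(M^{-1/2})$.

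\subsection*{A uniform one-step bound}
Let $2c_0$ be the infimum in (B3), and let $\eta$ be any probability such that $\eta(B_k^01)\ge c_0$.
Let $q=\eta Q_k$ and $R=R_k$. Then $F(r)=r^d\eta(B_k^r1)$ and the target is $\eta(P_k\,\cdot)/\eta(P_k1)$.
By (B1) and (B3), $F(r)\ge c_0r^d/2$ for $r$ below a fixed threshold.
Since $F$ is nondecreasing, we obtain for all $x$ and all $r>0$
\begin{equation}\label{volumes}
F(r)\asymp\min(r,1)^d,\qquad Q_k(x,\{R_k\le r\})\le C\min(r,1)^d\le\Lambda F(r).
\end{equation}
So (A1) holds with $D=d$, and $\eta(P_k1)\ge\eps^{-d}K(1)F(\eps)\ge c$.
In particular $\pi_{k-1}(P_k1)\ge c$.

For $\varphi\in C_b^2$ let $\varphi_0=\eta(B_k^0\varphi)/\eta(B_k^01)$.
Letting $r\to0$ in (B1) shows that $|\varphi_0|\le\|\varphi\|_\infty$. For $r\le1$, (B1) and \eqref{volumes} give
\[
|q_r(\varphi)-\varphi_0|=\frac{\big|\eta\big((B_k^r-B_k^0)(\varphi-\varphi_0)\big)\big|}{\eta(B_k^r1)}
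\le Cr^2\|\varphi\|\le CF(r)^{2/d}\|\varphi\| .
\]
The outer inequality is trivial for $r\geq1$.
So $\varphi/\|\varphi\|$ is regular with $\gamma=2/d$, and $L$ does not depend on $\eta$.

Given the past, the $X_k^i$ are i.i.d. with some law $\hat q$.
We use Proposition \ref{prop-bias} and, for version (a), Proposition \ref{prop-strat} with \eqref{volumes}.
On the event $\Omega=\{\eta_{k-1}(B_k^01)\ge c_0\}$ we get
\begin{equation}\label{onestep}
\Big|\hat q(\varphi)-\frac{\eta_{k-1}(P_k\varphi)}{\eta_{k-1}(P_k1)}\Big|\le C\|\varphi\|\,N^{-\min(1,2/d)} .
\end{equation}

\subsection*{Induction on $k$}
We follow the usual induction for PF (see e.g. \cite{chopin}), but we let the test function vary.
The hypothesis at time $k$ is that, for every sequence $\eps=\eps_M$ and every sequence $\varphi=\varphi_M$ bounded in $C_b^2$,
$V_k(\varphi)$ is bounded and
\begin{equation}\label{induction}
\E\exp\big({\rm i}\sqrt M(\eta_k-\pi_k)(\varphi)\big)-\exp(-V_k(\varphi)/2)\to0 .
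\end{equation}
Since $\varphi$ can be replaced by $u\varphi$, this implies the theorem.
It also implies that $\sqrt M(\eta_k-\pi_k)(\varphi)$ is tight, by L\'evy's continuity theorem along subsequences on which $V_k(\varphi)$ converges.

The hypothesis is trivial for $k=-1$. Assume it at time $k-1$.
Applied to $B_k^01$, it shows that $\Pr(\Omega)\to1$.
Applied to $P_k1$, it shows that $\eta_{k-1}(P_k1)/\pi_{k-1}(P_k1)\to1$ in probability.
Let $\psi=P_k(\varphi-\pi_k(\varphi))/\pi_{k-1}(P_k1)$.
Then $\pi_{k-1}(\psi)=0$, and $\psi$ is bounded in $C_b^2$ by (B2). Hence $V_k(\varphi)$ is bounded. Moreover
\[
\frac{\eta_{k-1}(P_k\varphi)}{\eta_{k-1}(P_k1)}-\pi_k(\varphi)=\frac{\pi_{k-1}(P_k1)}{\eta_{k-1}(P_k1)}\,(\eta_{k-1}-\pi_{k-1})(\psi).
\]
With \eqref{onestep} and tightness, this gives
\begin{equation}\label{drift}
\sqrt M(\hat q-\pi_k)(\varphi)=\sqrt M(\eta_{k-1}-\pi_{k-1})(\psi)+o_P(1).
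\end{equation}
The same argument applies to $\varphi^2$, so $\var_{\hat q}(\varphi)-\var_{\pi_k}(\varphi)\to0$ in probability.
Since $\varphi$ is uniformly bounded, a third order expansion of the characteristic function yields
\[
\E\big(\exp({\rm i}\sqrt M(\eta_k-\hat q)(\varphi))\mid\text{past}\big)
=e^{-\var_{\hat q}(\varphi)/2}+O(M^{-1/2})=e^{-\var_{\pi_k}(\varphi)/2}+o_P(1).
\]
We multiply by $\exp({\rm i}\sqrt M(\hat q-\pi_k)(\varphi))$, which is a function of the past, and we take expectations.
All the terms are bounded. So \eqref{drift}, the hypothesis for $\psi$, and \eqref{def-V} give \eqref{induction}.

\section*{Proof of Proposition \ref{prop-model}}

Let $g$ be the density of $\mathcal N(0,\Sigma_k)$.
This function and its derivatives of order at most $2$ are bounded by $C\bar g$, where $\bar g(x)=e^{-c|x|^2}$.
Moreover $\sup_z\int\bar g(z,v)\dd v<\infty$.
Let $\zeta_l$ be the finitely many local inverses of $z\mapsto h_k(z)-y_k$.
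For $r\le r_0$, a change of variables gives $Q_k(\varphi\ind_{R_k\le r})(x)=\int_{|u|\le r}\Gamma_x(u)\dd u$, where
\[
\Gamma_x(u)=\sum_l|\det\nabla\zeta_l(u)|\int\varphi(\zeta_l(u),v)\,g\big((\zeta_l(u),v)-A_k(x)\big)\dd v .
\]
On $\{|u|\le r_0\}$, $\Gamma_x$ is $C^2$ with norm at most $C\|\varphi\|$, uniformly in $x$.
Let $B_k^0\varphi(x)=c_d\Gamma_x(0)$.
Taylor's formula and the symmetry of the ball give (B1) for $r\le r_0$, and the case $r_0\le r\le1$ is trivial.
The function $B_k^01$ is a positive combination of Gaussian densities evaluated at $\zeta_l(0)$ minus the first $d$ components of $A_k(x)$.
So it is positive and belongs to $C_b^2$.

The set $\{z:|h_k(z)-y_k|\le r\}$ has volume at most $Cr^d$ for $r\le r_0$.
Hence $\int\bar g(x'-A_k(x))\ind_{R_k(x')\le r}\,\dd x'\le Cr^d$ for all $x$ and all $r>0$.
We write $w_k=\int\ind_{R_k\le\eps r}\,\mu(\dd r)$ and differentiate in $x$ under the integral. This gives
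\[
\|P_k^\eps\varphi\|\le C\|\varphi\|_\infty\,\eps^{-d}\int(\eps r)^d\mu(\dd r)\le C\|\varphi\|_\infty ,
\]
whence (B2).

Since $B_k^01$ is positive and continuous, (B3) follows if some compact set $S_{k-1}$ satisfies $\inf_\eps\pi^\eps_{k-1}(S_{k-1})>0$.
This holds with $S_{-1}=\{0\}$. Assume it at time $k-1$, and let $S_k$ be the compact set $\{R_k\le r_0,\ |v|\le1\}$.
The transition density is bounded below on $S_{k-1}\times S_k$.
The subset $\{R_k\le\eps r_0,\ |v|\le1\}$ of $S_k$ has volume at least $c\eps^d$, and $w_k\ge K(r_0)$ on it.
So $P_k^\eps\ind_{S_k}\ge c$ on $S_{k-1}$, while $P_k^\eps1\le C$ everywhere.
Thus $\inf_\eps\pi_k^\eps(S_k)>0$, which completes the induction.

\end{document}
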